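\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\QSTAT}{\mathrm{QSTAT}}

\title{Locally Private Quantum Channels for State Estimation\\
and Learning beyond Statistical Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the local model of quantum differential privacy, each user holds one copy of an
unknown state and passes it through a private channel before sending it to an
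untrusted server. When the channels are measurements, this model is known to be
equivalent to quantum statistical queries. We show that for general private channels
the equivalence fails by an exponential margin. Quadratic polynomials over $\FF_2^m$
can be learned from the quantum examples of $O(m^2/\eps^2)$ users, without interaction
and with messages of $O(m)$ qubits, whereas adaptive private measurements need
$\Omega(2^m/\eps^2)$ users. We also determine the sample complexity of locally private
tomography for every $\eps$. For $\eps\le1$, estimating a state of rank $r$ in dimension
$d$ to trace-norm error $\alpha$ takes $\Theta(dr^2/(\eps\alpha)^2)$ users with private
channels and $\Theta(d^2r^2/(\eps\alpha)^2)$ users with private measurements.

Both results come from private channels that preserve Euclidean distances between
states up to a factor independent of the dimension. These channels are a quantum
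counterpart of the use of Kashin's representation by Feldman, Guzm\'an and Vempala for
mean estimation with statistical queries.
\end{abstract}

\section{Introduction}

A quantum channel $\N$ is \emph{$\eps$-locally differentially private}, in the sense of
Hirche, Rouz\'e and Fran\c{c}a~\cite{HRF}, if $\N(\rho)\preceq e^{\eps}\N(\sigma)$ for all
input states $\rho$ and $\sigma$. Equivalently, changing the input changes the
probability of any outcome of any measurement of the output by a factor of at most
$e^\eps$. In a locally private protocol each of $n$ users holds one copy of an unknown
state, applies such a channel, and sends the output to a server. We call $n$ the
\emph{sample complexity}. A \emph{private measurement}, introduced by Aaronson and
Rothblum~\cite{AR}, is the special case in which the output is classical.

For classical data and messages, Kasiviswanathan et al.~\cite{KLNRS} proved that local
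privacy is equivalent, up to polynomial factors, to the statistical query (SQ) model of
Kearns~\cite{Kearns}. This theorem transfers both algorithms and lower bounds from one
model to the other. Arunachalam, Quek and Smolin~\cite{AQS} asked whether it has a
quantum analogue, with the quantum statistical queries of~\cite{AGY} in place of SQs.
Angrisani and Kashefi~\cite{AK} proved that it does for private measurements. Their
simulation generates each message by rejection sampling. It therefore does not apply to
quantum messages, which the server can store and measure jointly.

Here we settle the case of general private channels. There are reasons to expect that
they add little. For $\eps\le1$, a private measurement is optimal up to a constant factor
for testing between two states~\cite{CHR,NW}, and the advantages of quantum messages
exhibited in~\cite{NPLB,Yoshida} for classical data are constant factors. Nevertheless,
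we show that on quantum data private channels are exponentially more powerful than
statistical queries. The same construction determines the sample complexity of locally
private tomography, which to our knowledge was open even for pure states.

\subsection{Overview of Results}

The uniform quantum example of a function $f:\FF_2^m\to\FF_2$ is the state
$\psi_f=2^{-m/2}\sum_x|x,f(x)\rangle$. Our first result is the following separation.

\begin{theorem}\label{thm:sep}
Let $m\ge2$ and $0<\eps\le1$. Consider learning a polynomial $f:\FF_2^m\to\FF_2$ of degree
at most two from $\psi_f$, with error less than $1/8$ and success probability $2/3$.
\begin{enumerate}
\item A non-interactive $\eps$-private protocol finds $f$ exactly with $O(m^2/\eps^2)$
users, each of whom sends $2m+9$ qubits.
\item Every $\eps$-private measurement protocol, even an adaptive one, needs
$2^m/(36\eps^2)$ users. Every algorithm that uses quantum statistical queries of
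tolerance $\tau$ needs $\tau^22^m/4$ queries.
\end{enumerate}
\end{theorem}

That this class is hard for quantum statistical queries was shown by Arunachalam,
Havl\'{\i}\v{c}ek and Schatzki~\cite{AHS}. The main contribution is the first part, and it
uses no algebraic structure: any $M$ states at pairwise Euclidean distance at least
$\alpha$ can be told apart with $O(\log M/(\eps\alpha)^2)$ users.

Our second result gives the cost of tomography at every level of privacy.

\begin{theorem}\label{thm:trace}
There is a constant $\alpha_0>0$ such that the following holds for all $d\ge2$,
$1\le r\le d$, $\eps>0$ and $0<\alpha\le\alpha_0$. The number of users necessary and
sufficient for an $\eps$-private protocol to estimate every state of rank at most $r$ on
$\C^d$, with trace-norm error $\alpha$ and success probability $2/3$, is
\[
\Theta\left(\frac{dr}{\alpha^2}\left(1+\frac{r\,e^\eps}{(e^\eps-1)^2}\right)\right).
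\]
\end{theorem}

All our upper bounds are non-interactive, and all our lower bounds allow the server to
choose each user's channel adaptively. The results concern sample complexity. We make no
claim that the protocols are computationally efficient.

\subsection{Flat representations and Euclidean channels}

Our starting point is an idea of Feldman, Guzm\'an and Vempala~\cite{FGV}. They estimate
the mean of a distribution on the Euclidean unit ball using SQs whose tolerance does not
depend on the dimension $d$. Querying coordinates loses a factor of $\sqrt d$, because a
typical coordinate has size $1/\sqrt d$ while the query must allow for size $1$. They
remove this mismatch by expanding each sample in an overcomplete frame with coefficients
that are all small, which is Kashin's representation~\cite{LV}. This flat representation
can be accessed through bounded queries, and hence privately, and it still controls
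Euclidean distances.

The depolarizing channel, which is the standard private channel, has the same mismatch.
The top eigenvalue of a pure state is $d$ times the average one, so the channel can keep
only an $O(\eps/d)$ fraction of its input. The remedy of~\cite{FGV} cannot be used as it
stands. Kashin's coefficients are a nonlinear function of the sample, and a user holding
one copy of $\rho$ can apply only a linear, completely positive map.

We show that flatness is compatible with linearity if a vector with flat coordinates is
replaced by an \emph{operator with a flat spectrum}. Specifically, we use completely
positive maps into a larger matrix algebra that send every state to an operator of
bounded norm, and every difference $\rho-\sigma$ to an operator whose typical eigenvalue
has size $\|\rho-\sigma\|_2$. This gives $\eps$-private channels that satisfy
\[
\|\N(\rho)-\N(\sigma)\|_1\ \ge\ \Omega(\eps)\cdot\|\rho-\sigma\|_2
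\qquad\text{for all states }\rho,\sigma .
\]
We give two constructions.
\begin{itemize}
\item The first is explicit and uses the exterior algebra of $\C^d$. In effect it applies
the classical unary-encoding randomizer in all bases at once, and the server chooses the
basis afterwards. Its messages have $d$ qubits.
\item The second uses a random frame whose elements are matrices. It has worse constants,
and its output dimension is only $128d^2$.
\end{itemize}

\subsection{State estimation}

For tomography the server has to read the messages in all bases at once. We give a joint
measurement that does this. Its outcome is a matrix whose quadratic form in every fixed
direction has an explicit distribution, so a net argument bounds the error in operator
norm. For $\eps\le1$ this yields optimal bounds for all ranks and all Schatten norms
(Theorem~\ref{thm:schatten}). Applying the measurement to each message separately costs a
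factor of $d$, and we show that every measurement protocol pays this factor.
Table~\ref{tab:main} lists the main cases.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Private channels & Private measurements & No privacy\\ \hline
Pure states, trace norm & $d/(\eps\alpha)^2$ & $d^2/(\eps\alpha)^2$ & $d/\alpha^2$\\ \hline
Rank $r$, trace norm & $dr^2/(\eps\alpha)^2$ & $d^2r^2/(\eps\alpha)^2$ & $dr/\alpha^2$\\ \hline
All states, operator norm & $d/(\eps\alpha)^2$ & $d^2/(\eps\alpha)^2$ & $d/\alpha^2$\\ \hline
\end{tabular}
\caption{Sample complexity, up to constant factors, of estimation with error
$\alpha\le\alpha_0$ when $\eps\le1$. The last column is known~\cite{HHJWY,OW,SSW}.}
\label{tab:main}
\end{table}

\subsection{Applications}

Section~\ref{sec:apps} contains three further consequences. First, under a known marginal
distribution, every concept class can be learned from quantum examples by a number of
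private users polynomial in its VC dimension. Second, a server can estimate $M$
observables of bounded Euclidean norm, chosen after the messages were sent, with a number
of users that is polylogarithmic in $M$ and independent of $d$. Third,
$(\eps,\delta)$-private measurements are exponentially more powerful than $\eps$-private
ones. For classical data a sufficiently small $\delta$ does not help non-interactive local
protocols~\cite{BNS}.

\subsection{Related work}

Testing under private quantum channels is studied in~\cite{HRF,CHR,NW,SPJ}. Nuradha,
Bhalerao and Leditzky~\cite{NBL} study private estimation of an observable, including a
private version of the classical shadows of Huang, Kueng and Preskill~\cite{HKP}. Shi and
Wang~\cite{SW} determine the cost of estimating low-weight Pauli observables with
classical messages. Butucea, Johannes and Stein~\cite{BJS} study tomography under the
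related constraint of gentle measurement. For classical distributions the optimal locally
private rates are due to Duchi, Jordan and Wainwright~\cite{DJW} and Ye and
Barg~\cite{YB}.

Several of our tools have precedents. On diagonal states our explicit channel is the
optimized unary encoding of Wang et al.~\cite{WBLJ}. Channels that insert a particle into
a fermionic thermal state were studied for their capacities by Br\'adler, Jochym-O'Connor
and J\'auregui~\cite{BJJ}. That a random channel can flatten every input is due to Hayden
et al.~\cite{HLSW} and Aubrun~\cite{Aubrun}. What we need in addition is a lower bound on
the distances between outputs. For random measurements such a bound is
known~\cite{Sen,AE,MWW}, but those measurements are not private. Our joint measurement
adapts the reduction of mixed-state tomography to pure-state tomography by Pelecanos et
al.~\cite{PSTW} to a different representation of the unitary group. The estimation lower
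bounds use Assouad's method, as is common in the classical local model~\cite{DJW,ACST}.

\section{Preliminaries}

For a matrix $A$ we write $\|A\|_q$ for the Schatten $q$-norm, so $\|A\|_1$, $\|A\|_2$ and
$\|A\|_\infty$ are the trace, Euclidean and operator norms. A \emph{state} is a positive
semidefinite matrix of trace one, and a unit vector $\psi$ is identified with the state
$\psi\psi^*$. A \emph{channel} is a completely positive trace-preserving map. We always
assume $d\ge2$. For $\eps>0$ we set
\[
\nu\doteq\frac1{e^\eps+1},\qquad
\kappa\doteq\frac12-\nu=\frac12\tanh\frac\eps2,\qquad
\lambda\doteq\frac{e^\eps}{(e^\eps-1)^2}.
\]
Then $\nu/\kappa^2\le8\lambda$ and $1/\kappa\le2+4\lambda$. For $\eps\le1$ we also have
$\kappa\ge\eps/5$ and $1/\lambda\le1.1\eps^2$.

\paragraph{Local privacy and statistical queries:}
A channel $\N$ is \emph{$\eps$-private} if $\N(\rho)\preceq e^\eps\N(\sigma)$ for all states
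$\rho,\sigma$. For a measurement $(E_o)$ this says that
$\tr(E_o\rho)\le e^\eps\tr(E_o\sigma)$ for every outcome $o$.

\begin{definition}
In an \emph{$\eps$-private protocol} each of $n$ users holds a copy of $\rho$. The server
has a quantum memory and a classical record, which includes its randomness. For each user
in turn, it selects an $\eps$-private channel $\N$ as a function of the record and adds
$\N(\rho)$ to its memory. It then performs any quantum operation on the memory and appends
any classical outcome to the record. Its output is a function of the final record, whose
distribution we denote by $P_\rho$. The protocol is \emph{non-interactive} if the channels
are fixed in advance, and is a \emph{measurement protocol} if they are all measurements.
\end{definition}

A private channel followed by a measurement is a private measurement. Lower bounds for
measurement protocols therefore apply to every server that keeps no quantum memory
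between users. In lower bounds we take the record to be discrete. The continuous outcomes
in our upper bounds can be rounded to any precision.

The \emph{quantum statistical query} oracle $\QSTAT(\tau)$ takes a Hermitian $B$ with
$\|B\|_\infty\le1$ and returns a value within $\tau$ of $\tr(B\rho)$.

\paragraph{Standard estimates:}
The unit sphere of a Euclidean space of real dimension $k$ has a $\delta$-net of size at
most $(1+2/\delta)^k$. The norm of a linear map is at most twice its maximum on a
$\frac12$-net, and the operator norm of a Hermitian $A$ is at most twice the maximum of
$|x^*Ax|$ on a $\frac14$-net~\cite[Ch.~4]{Vershynin}.

Throughout, the $\xi_j$ are independent exponential variables with mean one. This is the
distribution of the squared modulus of a standard complex Gaussian. For real weights $w$
and $t>0$ we have (see~\cite[Sec.~2.4]{BLM})
\begin{align}
&\Pr\Big[\Big|\sum\nolimits_jw_j(\xi_j-1)\Big|>\sqrt{2t}\,\|w\|_2+t\|w\|_\infty\Big]
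\le2e^{-t},\label{eq:bern}\\
&\Pr\Big[\sum\nolimits_jw_j\xi_j<\|w\|_1/2\Big]\le e^{-D/8}
\qquad\text{if }0\le w_j\le\|w\|_1/D\text{ for all }j.\label{eq:lowtail}
\end{align}
Finally, let $X_i$ be independent centered variables with variance $v$ and
$\E X_i^4\le Kv^2$, where $K\ge3$. Then $X=\sum_ia_iX_i$ satisfies
$\E X^4\le K(\E X^2)^2$, and H\"older's inequality gives
\begin{equation}\label{eq:khin}
\E|X|\ \ge\ \frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ \ge\ \sqrt{v/K}\,\|a\|_2 .
\end{equation}

\section{Private Channels that Preserve Euclidean Distance}\label{sec:channels}

\begin{definition}
A channel $\N$ is \emph{$\eta$-Euclidean} if $\|\N(\Delta)\|_1\ge\eta\|\Delta\|_2$ for
every traceless Hermitian matrix $\Delta$.
\end{definition}

In this section we construct two $\eps$-private channels that are
$\Omega(\eps)$-Euclidean in every dimension.

\subsection{A Euclidean Channel via the Exterior Algebra}

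Let $\cF\doteq\bigoplus_{k=0}^d\wedge^k\C^d$. Every orthonormal basis
$\phi_1,\dots,\phi_d$ of $\C^d$ gives an orthonormal basis of $\cF$, consisting of the
vectors $\bigwedge_{i:\,b_i=1}\phi_i$ for $b\in\{0,1\}^d$. We call it the \emph{wedge
basis} of $(\phi_i)$. For $\phi\in\C^d$ let $c(\phi)$ be the operator
$x\mapsto\phi\wedge x$ on $\cF$. For a $d\times d$ matrix $A$ define
\[
J(A)\doteq\sum_{i,j}A_{ij}\,c(e_i)\,c(e_j)^*,
\]
where $(e_i)$ is the standard basis. The map $J$ is completely positive, since
$J(A)=V(A\otimes I)V^*$ for $V(\phi\otimes x)\doteq\phi\wedge x$. As $c$ is linear,
$J(\phi\chi^*)=c(\phi)c(\chi)^*$ for all vectors $\phi,\chi$.

Consequently, in the wedge basis of $(\phi_i)$, the operator $J(\phi_i\phi_i^*)$ is
diagonal with entries $b_i$, and $J(\phi_i\phi_j^*)$ has zero diagonal for $i\ne j$. If
$A$ is Hermitian with eigenvalues $a_i$, then the eigenvalues of $J(A)$ are the subset
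sums $\sum_ia_ib_i$. In particular,
\begin{equation}\label{eq:flat}
0\preceq J(\rho)\preceq I\qquad\text{for every state }\rho .
\end{equation}
This is the flat representation that we need.

Let $\omega$ be the state on $\cF$ that acts as the scalar $\nu^k(1-\nu)^{d-k}$ on
$\wedge^k\C^d$. In every wedge basis it is the distribution of $d$ independent bits with
mean $\nu$. Define
\[
\cR(A)\doteq\frac{1}{2(1-\nu)}\;\omega^{1/2}
\big(\tr(A)\,I+(e^\eps-1)J(A)\big)\,\omega^{1/2}.
\]

\begin{theorem}\label{thm:wedge}
For every $\eps>0$ the map $\cR$ is an $\eps$-private channel. For every unit vector
$\phi$ the operator $J(\phi\phi^*)$ is a projection, and for every state $\rho$,
\begin{equation}\label{eq:occ}
\tr\big(J(\phi\phi^*)\,\cR(\rho)\big)=\nu+\kappa\,\phi^*\rho\phi .
\end{equation}
If $\eps\le1$ then $\cR$ is $(\eps/4)$-Euclidean.
\end{theorem}
\begin{proof}
The map $\cR$ is a sum of two completely positive maps. Fix an orthonormal basis
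$(\phi_i)$ and work in its wedge basis. Since $\nu e^\eps=1-\nu$, the operator
$\cR(\phi_i\phi_i^*)$ is the product distribution in which $b_i$ is uniform and every
other bit has mean $\nu$. Its density with respect to $\omega$ is
\begin{equation}\label{eq:density}
1+\frac{\kappa\,(b_i-\nu)}{\nu(1-\nu)} .
\end{equation}
For $i\neq j$ the operator $\cR(\phi_i\phi_j^*)$ has zero diagonal. Hence $\cR$ preserves
the trace, and the diagonal of $\cR(\rho)$ is the mixture of these product distributions
with weights $\phi_i^*\rho\phi_i$. Taking $\phi_1=\phi$ and computing the mean of $b_1$
gives~\eqref{eq:occ}.

By~\eqref{eq:flat}, every state satisfies
$\omega\preceq2(1-\nu)\cR(\rho)\preceq e^\eps\omega$, so $\cR$ is $\eps$-private.

Now let $\Delta=\sum_ia_i\phi_i\phi_i^*$ with $\sum_ia_i=0$. By~\eqref{eq:density},
\[
\|\cR(\Delta)\|_1=\frac{\kappa}{\nu(1-\nu)}\E_{b\sim\omega}\Big|\sum_ia_i(b_i-\nu)\Big| .
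\]
Each $b_i-\nu$ has variance $v=\nu(1-\nu)$ and fourth moment $(1/v-3)v^2$. For $\eps\le1$
we have $v\ge1/6$, so~\eqref{eq:khin} applies with $K=3$. It gives
\[
\|\cR(\Delta)\|_1\ge\frac{\kappa}{\sqrt{3v}}\|\Delta\|_2
=\frac{\sinh(\eps/2)}{\sqrt3}\|\Delta\|_2\ge\frac\eps4\|\Delta\|_2 .\qedhere
\]
\end{proof}

\subsection{A Euclidean Channel using a Random Frame}

The messages of $\cR$ are exponentially longer than its input. To shorten them we replace
the operators $c(e_i)$ by random matrices.

\begin{theorem}\label{thm:random}
For every $d$ and $0<\eps\le1$ there is an $\eps$-private, $\Omega(\eps)$-Euclidean
channel on $\C^d$ with output dimension $128d^2$.
\end{theorem}
\begin{proof}
Let $D\doteq64d^2$. Let $G_1,\dots,G_d$ be $2D\times D$ matrices with independent centered
complex Gaussian entries of variance $1/D$. Define the completely positive map
$X(A)\doteq\sum_{i,j}A_{ij}G_iG_j^*$, and let $Y(A)$ be the upper right $D\times D$ block
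of $X(A)$. We claim that with positive probability every Hermitian $A$ satisfies
\begin{equation}\label{eq:frame}
\|X(A)-\tr(A)I\|_\infty\le68\|A\|_2
\qquad\text{and}\qquad
\|Y(A)\|_2\ge\tfrac14\sqrt D\,\|A\|_2 .
\end{equation}
Fix a Hermitian $A$ with eigenvalues $a_i$ and $\|a\|_2=1$. By the unitary invariance of
Gaussian vectors, $X(A)$ is distributed as $\sum_ia_iG_iG_i^*$.

For a unit vector $x\in\C^{2D}$, the variable $x^*X(A)x-\tr A$ is therefore distributed as
$\frac1D\sum_{i\le d}\sum_{k\le D}a_i(\xi_{ik}-1)$. By~\eqref{eq:bern} with $t=12D$, its
absolute value exceeds $17$ with probability at most $2e^{-12D}$. We take a union bound
over a $\frac14$-net of vectors $x$, of size $9^{4D}$, and a $\frac12$-net of matrices
$A$, of size $5^{d^2}$. This shows that the first part of~\eqref{eq:frame} fails with
probability at most $2e^{-D}$. When it holds, we also have $\|Y(A)\|_\infty\le68\|A\|_2$.

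For the second part, let $P_i$ and $Q_i$ be the upper and lower halves of $G_i$. Then
$Y(A)$ is distributed as $PW$, where $P=(P_1\ \cdots\ P_d)$ and $W$ is obtained by
stacking the matrices $a_iQ_i^*$. The variable $\|W\|_2^2$ is a weighted sum of
exponentials with mean $D$. Given $W$, the variable $\|PW\|_2^2$ is a weighted sum of
exponentials with mean $\|W\|_2^2$. In both sums every weight is repeated at least $D$
times. Applying~\eqref{eq:lowtail} twice, we get $\|Y(A)\|_2\ge\sqrt D/2$ except with
probability $2e^{-D/8}$. So this bound holds on a $\frac1{272}$-net of matrices $A$,
except with probability $2\cdot545^{d^2}e^{-8d^2}<1/2$. Moving to the nearest net point
changes $\|Y(A)\|_2$ by at most $68\sqrt D/272=\sqrt D/4$. This proves the claim.

Fix matrices for which~\eqref{eq:frame} holds. Let $\theta\doteq\tanh(\eps/2)/69$ and
$\bar x(A)\doteq\tr X(A)/(2D)$, and define
\[
\N(A)\doteq\frac1{2D}\Big(\theta X(A)+\big(\tr A-\theta\bar x(A)\big)I\Big).
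\]
This map preserves the trace. Every state satisfies $0\preceq X(\rho)\preceq69I$, so the
functional $\tr A-\theta\bar x(A)$ is positive and $\N$ is completely positive. The
eigenvalues of $2D\,\N(\rho)$ lie in $[1-69\theta,1+69\theta]$. The ratio of these
endpoints is $e^\eps$, so $\N$ is $\eps$-private. Finally,
\[
\|\N(\Delta)\|_1\ge\frac\theta{2D}\|Y(\Delta)\|_1
\ge\frac\theta{2D}\cdot\frac{\|Y(\Delta)\|_2^2}{\|Y(\Delta)\|_\infty}
\ge\frac{\theta}{2176}\|\Delta\|_2 .\qedhere
\]
\end{proof}

\section{Private Channels versus Statistical Queries}\label{sec:sep}

We now prove Theorem~\ref{thm:sep}. Both parts use the standard fact that two distinct
polynomial functions of degree at most two disagree on at least a quarter of $\FF_2^m$.

\subsection{Identifying a State}

Let $F(\zeta,\zeta')\doteq\|\sqrt\zeta\sqrt{\zeta'}\|_1$ be the fidelity. It is
multiplicative under tensor products and satisfies the Fuchs--van de Graaf inequality
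$F(\zeta,\zeta')^2\le1-\|\zeta-\zeta'\|_1^2/4$. Barnum and Knill~\cite{BK} showed that for
any states $\zeta_1,\dots,\zeta_M$, some measurement identifies a uniformly random one of
them with error probability at most $\frac1M\sum_{i\ne j}F(\zeta_i,\zeta_j)$.

\begin{theorem}\label{thm:identify}
Let $\rho_1,\dots,\rho_M$ be states with $\|\rho_i-\rho_j\|_2\ge\alpha$ for $i\ne j$, and
let $\N$ be $\eta$-Euclidean. If $n\ge8\ln(3M^2)/(\eta\alpha)^2$, then there is a
measurement that, for every $i$, outputs $i$ on $\N(\rho_i)^{\otimes n}$ with probability
at least $2/3$.
\end{theorem}
\begin{proof}
The states $\N(\rho_i)^{\otimes n}$ have pairwise fidelity at most
$(1-\eta^2\alpha^2/4)^{n/2}\le1/(3M^2)$. By the bound of Barnum and Knill, the sum of the
$M$ error probabilities is at most $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, part 1]
There are $2^{O(m^2)}$ polynomials of degree at most two. Distinct ones satisfy
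$0\le\psi_f^*\psi_g\le3/4$, so $\|\psi_f\psi_f^*-\psi_g\psi_g^*\|_2^2\ge7/8$. Apply
Theorem~\ref{thm:identify} with the channel of Theorem~\ref{thm:random}. Since
$d=2^{m+1}$, its output dimension is $2^{2m+9}$.
\end{proof}

\subsection{Lower Bounds}

The information that private measurements can extract is controlled by the best single
bounded observable.

\begin{lemma}\label{lem:meas}
Fix an $\eps$-private measurement protocol with $n$ users, where $\eps\le1$. For every
state $\rho$ and every random state $\rho'$,
\[
\E_{\rho'}\TV(P_\rho,P_{\rho'})\le3\eps\sqrt{nv/2},\qquad\text{where}\quad
v\doteq\max_{B=B^*,\ \|B\|_\infty\le1}\ \E_{\rho'}\big[\tr(B(\rho-\rho'))^2\big].
\]
\end{lemma}
\begin{proof}
Let $(E_o)$ be an $\eps$-private measurement with all $E_o\neq0$. Let $p_o=\tr(E_o\rho)$
and $p'_o=\tr(E_o\rho')$. By privacy, the eigenvalues of $E_o$ lie in
$[e^{-\eps}p_o,e^\eps p_o]$. So $p_o'\ge e^{-\eps}p_o$, and $E_o=p_o(I+(e^\eps-1)B_o)$ for
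a Hermitian $B_o$ with $\|B_o\|_\infty\le1$ that does not depend on $\rho'$. Therefore
\[
\E_{\rho'}\KL(p\,\|\,p')\le\E_{\rho'}\sum_o\frac{(p_o-p'_o)^2}{p'_o}
\le e^\eps(e^\eps-1)^2\sum_op_o\E_{\rho'}\big[\tr(B_o(\rho-\rho'))^2\big]\le9\eps^2v .
\]
In the chain rule for $\KL(P_\rho\|P_{\rho'})$ the history is drawn from $P_\rho$, which
does not depend on $\rho'$. Hence $\E_{\rho'}\KL(P_\rho\|P_{\rho'})\le9n\eps^2v$. The
lemma follows from the inequalities of Pinsker and Jensen.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, part 2]
Let $f$ be a uniformly random polynomial of degree at most two. Let $s_x=(-1)^{f(x)}$ and
$\bar\rho=\E_f\psi_f\psi_f^*$. Any three distinct points of $\FF_2^m$ are affinely
independent. So, given four distinct points, some product of two affine functions is $1$
at any chosen one of them and $0$ at the other three. It follows that the signs $s_x$ are
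uniform and four-wise independent.

Write $\psi_f=2^{-(m+1)/2}(\mathbf 1\otimes|+\rangle+s\otimes|-\rangle)$, where $\mathbf1$
is the all-ones vector. For a Hermitian $B$ with $\|B\|_\infty\le1$ this gives
\[
\psi_f^*B\psi_f=\text{const}+2^{-m/2}\sum_xw_xs_x+2^{-m}\sum_{x<y}R_{xy}s_xs_y .
\]
Here $w$ is a real vector with $\|w\|_2\le1$. The matrix $R$ is the real part of a
$2^m\times2^m$ diagonal block of $B$, so $\|R\|_2^2\le2^m$. The variance of
$\psi_f^*B\psi_f$ is thus at most $2\cdot2^{-m}$.

A hypothesis has error less than $1/8$ for at most one $f$, and there are at least $16$
polynomials. So an output that is independent of $f$ succeeds with probability at most
$1/16$. A successful measurement protocol must therefore have
$\E_f\TV(P_{\bar\rho},P_{\psi_f})\ge1/2$. By Lemma~\ref{lem:meas} this expectation is at
most $3\eps\sqrt{n/2^m}$, and hence $n\ge2^m/(36\eps^2)$.

For an algorithm that makes $T$ queries to $\QSTAT(\tau)$, answer each query $B$ with
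$\tr(B\bar\rho)$. By Chebyshev's inequality all these answers are valid except with
probability $2T/(\tau^22^m)$. This probability must be at least $1/2$, so
$T\ge\tau^22^m/4$.
\end{proof}

\section{State Estimation}\label{sec:tomo}

In this section we prove Theorem~\ref{thm:trace} together with the following result.

\begin{theorem}\label{thm:schatten}
Let $0<\eps\le1$, $1\le r\le d$ and $q\in[1,\infty]$. Set $\gamma=\sqrt{d/n}/\eps$ for
$\eps$-private protocols with $n$ users, and $\gamma=d/(\eps\sqrt n)$ for $\eps$-private
measurement protocols. In either model, if $\gamma\le1$, the smallest Schatten $q$-norm
error that can be guaranteed with probability $2/3$ on all states of rank at most $r$ is
\[
\Theta\big(\min\{r^{1/q}\gamma,\ \gamma^{1-1/q}\}\big),
\]
with absolute constants.
\end{theorem}

\subsection{Measuring in All Directions at Once}

Suppose that $n$ users send $\cR(\rho)$. For a unit vector $\phi$, let $N_\phi$ be the
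operator on $\cF^{\otimes n}$ obtained by summing $J(\phi\phi^*)$ over the $n$ factors.
By~\eqref{eq:occ}, measuring $N_\phi$ gives a binomial variable with mean
$n(\nu+\kappa\,\phi^*\rho\phi)$. The operators $N_\phi$ do not commute, but they can be
measured together at the price of some additional noise. We write $\Gamma(k)$ for the
distribution of $\xi_1+\dots+\xi_k$.

\begin{lemma}\label{lem:joint}
There is a measurement on $\cF^{\otimes n}$ with outcome $Z\in\C^{d\times d}$ and the
following property. For every state on $\cF^{\otimes n}$ and every unit vector $\phi$, the
variable $\|Z\phi\|_2^2$ has distribution $\Gamma(\mathbf k+d)$, where $\mathbf k$ is
distributed as the result of measuring $N_\phi$ on that state.
\end{lemma}
\begin{proof}
A matrix $Z$ acts on $\cF$ by $x_1\wedge\dots\wedge x_k\mapsto Zx_1\wedge\dots\wedge Zx_k$.
Let $\pi(Z)$ be the $n$-th tensor power of this action. The entries of $\pi(Z)$ are
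polynomials in the entries of $Z$, and $\pi(ZU)=\pi(Z)\pi(U)$. On the unitary group $\pi$
is a unitary representation. Decompose $\cF^{\otimes n}$ as an orthogonal sum of
irreducible subrepresentations $V_\ell$.

Let $\mu$ be the standard complex Gaussian measure on $\C^{d\times d}$. Choose a nonzero
$w_\ell\in V_\ell$, and define $T_\ell:V_\ell\to L_2(\mu)$ by
$(T_\ell v)(Z)=w_\ell^*\pi(Z)v$. For every unitary $U$,
\begin{equation}\label{eq:equiv}
(T_\ell\,\pi(U)v)(Z)=(T_\ell v)(ZU).
\end{equation}
The measure $\mu$ is invariant under $Z\mapsto ZU$, so $T_\ell^*T_\ell$ commutes with
every $\pi(U)$ on $V_\ell$. By Schur's lemma it is a scalar. The scalar is nonzero because
$(T_\ell w_\ell)(I)\ne0$. We rescale $w_\ell$ so that $T_\ell$ is an isometry. On a unit
vector $v=\sum_\ell v_\ell$ with $v_\ell\in V_\ell$, our measurement outputs $Z$ with
density $\sum_\ell|(T_\ell v_\ell)(Z)|^2$ with respect to $\mu$. This density is a
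positive semidefinite quadratic form in $v$ and integrates to $\|v\|_2^2$, so it defines a
measurement.

By linearity it is enough to consider a pure state $v$. Fix $\phi$ and write
$Z=z\phi^*+Z'$ with $z=Z\phi$. Under $\mu$ the three variables $\|z\|_2^2$, $z/\|z\|_2$
and $Z'$ are independent, and the first has distribution $\Gamma(d)$. For
$U=e^{i\vartheta\phi\phi^*}$ we have $\pi(U)=e^{i\vartheta N_\phi}$, and the map
$Z\mapsto ZU$ multiplies $z$ by $e^{i\vartheta}$ and fixes $Z'$. In particular, $V_\ell$
is invariant under $N_\phi$. Write $v_\ell=\sum_kv_{\ell,k}$, where $v_{\ell,k}\in V_\ell$
and $N_\phi v_{\ell,k}=kv_{\ell,k}$. By~\eqref{eq:equiv}, the polynomial
$p_{\ell,k}=T_\ell v_{\ell,k}$ is homogeneous of degree $k$ in $z$.

Let $g$ be a bounded measurable function. Averaging over the phase of $z$ shows that
$\int g(\|z\|_2^2)\,p_{\ell,k}\overline{p_{\ell,k'}}\,d\mu=0$ for $k\ne k'$. Moreover,
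$|p_{\ell,k}|^2$ is $\|z\|_2^{2k}$ times a function of $(z/\|z\|_2,Z')$, and reweighting
$\Gamma(d)$ by the $k$-th power gives $\Gamma(k+d)$. Hence the outcome satisfies
\[
\E g(\|Z\phi\|_2^2)=\sum_k\Big(\sum_\ell\|v_{\ell,k}\|_2^2\Big)\E_{y\sim\Gamma(k+d)}g(y).
\]
The inner sum is the probability that measuring $N_\phi$ gives $k$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\mathbf k$ be binomial with mean $\bar k$, and let $\mathbf g\sim\Gamma(\mathbf k+h)$
for an integer $h\ge1$. For every $t>0$,
\[
\Pr\Big[|\mathbf g-\bar k-h|>3\sqrt{(\bar k+h)t}+4t\Big]\le2e^{-t}.
\]
\end{lemma}
\begin{proof}
For $|y|\le1/2$ we have
$\E e^{y\mathbf g}=\E(1-y)^{-\mathbf k-h}\le(1-y)^{-h}e^{\bar ky/(1-y)}$. Therefore
$\ln\E e^{y(\mathbf g-\bar k-h)}\le2(\bar k+h)y^2$. Apply Markov's inequality with
$|y|=\min\{1/2,\sqrt{t/(2(\bar k+h))}\}$.
\end{proof}

\subsection{Upper Bounds}

The server applies Lemma~\ref{lem:joint} to $\cR(\rho)^{\otimes n}$ and forms the unbiased
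estimate
\[
\tilde\rho\doteq\frac{Z^*Z-(d+n\nu)I}{n\kappa}.
\]

\begin{lemma}\label{lem:op}
Let $0<a\le1$ and $b\doteq16\sqrt{d\nu/(n\kappa^2)}+128d/(an\kappa)$. For every state
$\rho$, with probability at least $9/10$,
\begin{equation}\label{eq:sandwich}
-(a\rho+bI)\preceq\tilde\rho-\rho\preceq a\rho+bI .
\end{equation}
\end{lemma}
\begin{proof}
Let $H=a\rho+bI$ and fix a unit vector $\phi$. Apply Lemma~\ref{lem:conc} with
$\bar k=n(\nu+\kappa\,\phi^*\rho\phi)$, $h=d$ and $t=6d$. Except with probability
$2e^{-6d}$,
\[
|\phi^*(\tilde\rho-\rho)\phi|
\le8\sqrt{\frac{d\nu}{n\kappa^2}}+8\sqrt{\frac{d\,\phi^*\rho\phi}{n\kappa}}
+\frac{32d}{n\kappa}\le\frac12\phi^*H\phi .
\]
In the last step the middle term was bounded by $\frac a2\phi^*\rho\phi+32d/(an\kappa)$.
We use this with $\phi$ proportional to $H^{-1/2}x$, for every $x$ in a $\frac14$-net of
the unit sphere of $\C^d$. Except with probability $2\cdot9^{2d}e^{-6d}\le1/10$, we obtain
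$\|H^{-1/2}(\tilde\rho-\rho)H^{-1/2}\|_\infty\le1$, which is~\eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:trace}]
Let $a=\alpha/8$. The server outputs any state $\hat\rho$ of rank at most $r$ that
satisfies~\eqref{eq:sandwich} in place of $\rho$. If~\eqref{eq:sandwich} holds, then such
a state exists and $\hat\rho-\rho\preceq a(\rho+\hat\rho)+2bI$. The projection $\Pi$ onto
the positive part of $\hat\rho-\rho$ has rank at most $r$. Therefore
\[
\|\hat\rho-\rho\|_1=2\tr(\Pi(\hat\rho-\rho))\le4a+4rb .
\]
This is at most $\alpha$ for some
$n=O\big(dr^2\nu/(\kappa\alpha)^2+dr/(\kappa\alpha^2)\big)
=O\big(dr(1+r\lambda)/\alpha^2\big)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:schatten}]
For general protocols, Lemma~\ref{lem:op} with $a=\gamma$ gives
$\|\tilde\rho-\rho\|_\infty=O(\gamma)$ with probability $9/10$.

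For measurement protocols, user $u$ applies $\cR$ followed by the measurement of
Lemma~\ref{lem:joint} for a single factor, and sends the outcome $Z_u$. Then
$\sum_u\|Z_u\phi\|_2^2\sim\Gamma(\mathbf k+nd)$ with the same binomial $\mathbf k$ as
before. Let $\tilde\rho=(\sum_uZ_u^*Z_u-n(d+\nu)I)/(n\kappa)$. Lemma~\ref{lem:conc} with
$h=nd$ and $t=6d$, and a union bound over a $\frac14$-net, give
$\|\tilde\rho-\rho\|_\infty\le70d/(\kappa\sqrt n)=O(\gamma)$ with probability $9/10$.

In both cases the server outputs a state $\hat\rho$ of rank at most $r$ that is closest to
$\tilde\rho$ in operator norm. The difference $\Delta=\hat\rho-\rho$ has operator norm
$O(\gamma)$, rank at most $2r$ and trace norm at most $2$. It remains to use
$\|\Delta\|_q\le(2r)^{1/q}\|\Delta\|_\infty$ and
$\|\Delta\|_q\le\|\Delta\|_1^{1/q}\|\Delta\|_\infty^{1-1/q}$.
\end{proof}

\subsection{Lower Bounds}

We begin with a bound for two states. Bounds of this form appear in~\cite{CHR,NW}. The
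proof below replaces the quantum messages by classical ones, in the manner of Yoshida and
Hayashi~\cite{YH}, and so it covers adaptive servers with quantum memory.

\begin{lemma}\label{lem:two}
Fix an $\eps$-private protocol with $n$ users. If
$t\doteq\frac12\|\rho-\rho'\|_1\le e^{-\eps}/2$, then
$\TV(P_\rho,P_{\rho'})\le2t\sqrt{n/\lambda}$.
\end{lemma}
\begin{proof}
Write $\rho'-\rho=t(\sigma_+-\sigma_-)$ for states $\sigma_\pm$. For an $\eps$-private
channel $\N$ define
\[
\zeta_\pm=\frac{\N(\sigma_\pm)-e^{-\eps}\N(\rho)}{1-e^{-\eps}},\qquad
\zeta_0=\frac{\N(\rho)-\frac\nu2(\zeta_++\zeta_-)}{1-\nu}.
\]
Privacy gives $0\preceq\zeta_\pm\preceq\N(\rho)/\nu$, so all three are states. The outputs
$\N(\rho)$ and $\N(\rho')$ are the mixtures of $(\zeta_+,\zeta_-,\zeta_0)$ with weights
\[
p=\big(\tfrac\nu2,\ \tfrac\nu2,\ 1-\nu\big)\qquad\text{and}\qquad
p'=\big(\tfrac\nu2+t',\ \tfrac\nu2-t',\ 1-\nu\big),
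\]
where $t'=(1-e^{-\eps})t\le\nu/2$. These weights do not depend on $\N$. Hence $P_\rho$ and
$P_{\rho'}$ arise by applying the same randomized map to $n$ independent samples from $p$
and from $p'$. Since $\KL(p'\|p)\le\chi^2(p'\|p)=4t'^2/\nu\le8t^2/\lambda$, the claim
follows from Pinsker's inequality.
\end{proof}

All our estimation lower bounds use one family of states. Let $k=\lceil d/2\rceil$,
$1\le s\le\min\{r,\lfloor d/2\rfloor\}$ and $0<\beta\le1/2$. Let
$e_1,\dots,e_s,f_1,\dots,f_k$ be orthonormal vectors in $\C^d$. For
$S\in\{-1,1\}^{k\times s}$ define
\[
\psi_i=\sqrt{1-\beta^2}\,e_i+\frac\beta{\sqrt k}\sum_{j=1}^kS_{ji}f_j,\qquad
\rho_S=\frac1s\sum_{i=1}^s\psi_i\psi_i^* .
\]
Let $S$ be uniformly random, and let $S'$ be obtained from it by flipping a uniformly
random entry. For a given protocol we set $\Lambda\doteq\E\TV(P_{\rho_S},P_{\rho_{S'}})$.

\begin{lemma}\label{lem:assouad}
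There is a constant $c_1>0$ with the following property. If a protocol estimates every
$\rho_S$ with Schatten $q$-norm error at most $c_1\beta s^{1/q-1}$ with probability $2/3$,
then $\Lambda>1/20$.
\end{lemma}
\begin{proof}
Let $\alpha=c_1\beta s^{1/q-1}$, and let $\hat S$ be a sign matrix for which
$\rho_{\hat S}$ is closest to the output. The entries $f_j^*\rho_Se_i$ form the matrix
$\beta\sqrt{1-\beta^2}\,S/(s\sqrt k)$. So, when the protocol succeeds,
$\|S-\hat S\|_q\le3\alpha s\sqrt k/\beta=3c_1s^{1/q}\sqrt k$. Since $s\le k$, there is an
absolute constant $C$ such that $\|S\|_\infty\le C\sqrt k$ with probability
$0.99$~\cite[Thm.~4.4.5]{Vershynin}. When both events occur, the number of wrong entries
of $\hat S$ is
\[
\tfrac12\tr\big(S^T(S-\hat S)\big)\le\tfrac12\|S-\hat S\|_q\cdot s^{1-1/q}\|S\|_\infty
\le\tfrac32c_1C\,sk .
\]
Take $c_1=1/(15C)$. The expected fraction of wrong entries is then at most
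$0.1+1/3+0.01<0.45$. On the other hand, pairing each $S$ with the matrix that differs from
it in a given entry shows that this expected fraction is at least $(1-\Lambda)/2$.
\end{proof}

\begin{lemma}\label{lem:three}
Every $\eps$-private protocol with $n$ users satisfies the following bounds.
\begin{enumerate}
\item[(a)] $\Lambda\le2\beta\sqrt{n/(sk)}$.
\item[(b)] If $4\beta e^\eps\le s$, then $\Lambda\le(4\beta/s)\sqrt{n/(k\lambda)}$.
\item[(c)] If it is a measurement protocol and $\eps\le1$, then
$\Lambda\le15\eps\beta\sqrt n/(sk)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vector $s^{-1/2}\sum_i\psi_i\otimes e_i$ purifies $\rho_S$. The purifications of
$\rho_S$ and $\rho_{S'}$ have inner product $x=1-2\beta^2/(sk)$. The protocol is a
measurement of $n$ copies of its input, so $\Lambda\le\sqrt{1-x^{2n}}\le\sqrt{2n(1-x)}$.

(b) Suppose that entry $(j,i)$ is flipped. Let $h=S_{ji}\beta/\sqrt k$ and
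$\chi=\psi_i-hf_j$. Then
\begin{equation}\label{eq:nbr}
\rho_S-\rho_{S'}=\frac{2h}s\big(\chi f_j^*+f_j\chi^*\big).
\end{equation}
Hence $\frac12\|\rho_S-\rho_{S'}\|_1\le2\beta/(s\sqrt k)\le e^{-\eps}/2$, and we apply
Lemma~\ref{lem:two}.

(c) Let $B$ be Hermitian with $\|B\|_\infty\le1$. By~\eqref{eq:nbr},
\[
|\tr(B(\rho_S-\rho_{S'}))|\le\frac{4\beta}{s\sqrt k}
\Big(|f_j^*B\psi_i|+\frac\beta{\sqrt k}\Big).
\]
We have $\sum_j|f_j^*B\psi_i|^2\le1$. So, for fixed $S$, the mean square of the left side
over $(j,i)$ is at most $48\beta^2/(sk)^2$. Apply Lemma~\ref{lem:meas} for each $S$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:trace}]
Take $q=1$, $s=\min\{r,\lfloor d/2\rfloor\}\ge r/3$ and $\beta=\alpha/c_1$, with
$\alpha_0\le c_1/12$. By Lemma~\ref{lem:assouad}, a successful protocol has
$\Lambda>1/20$. Part (a) of Lemma~\ref{lem:three} gives $n=\Omega(dr/\alpha^2)$, which is
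the known bound without privacy~\cite{SSW}. If $e^\eps>3s$, then $r\lambda=O(1)$ and we
are done. Otherwise $4\beta e^\eps\le s$, and part (b) gives
$n=\Omega(dr^2\lambda/\alpha^2)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:schatten}]
Take $s=\min\{r,\lfloor d/2\rfloor,\lfloor1/\gamma\rfloor\}$ and $\beta=s\gamma/600$. We
use part (b) of Lemma~\ref{lem:three} for general protocols and part (c) for measurement
protocols. In both cases $\Lambda\le30\beta/(s\gamma)=1/20$. By Lemma~\ref{lem:assouad},
error $c_1\gamma s^{1/q}/600$ cannot be guaranteed. Finally,
$s\ge\frac13\min\{r,1/\gamma\}$.
\end{proof}

\section{Applications}\label{sec:apps}

Throughout this section $\eps\le1$ and $\alpha\le1/2$. In the first two applications every
user sends $\N(\rho)$, where $\N$ is either channel of Section~\ref{sec:channels} and
$\eta=\Omega(\eps)$. The next lemma lets the server decide afterwards which observable to
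ask about.

\begin{lemma}\label{lem:query}
Let $\N$ be $\eta$-Euclidean. For every Hermitian $O$ with $\|O\|_2\le1$, there are an
operator $0\preceq E_O\preceq I$ and a number $c_O$ such that
$\tr(E_O\N(\rho))=c_O+\frac\eta2\tr(O\rho)$ for all states $\rho$.
\end{lemma}
\begin{proof}
Consider the functional $\N(\Delta)\mapsto\eta\tr(O\Delta)$ on the image of the traceless
Hermitian matrices. It is well defined and has norm at most one with respect to the trace
norm. By the Hahn--Banach theorem it is represented by a Hermitian $B$ with
$\|B\|_\infty\le1$. Take $E_O=(I+B)/2$.
\end{proof}

We combine the lemma with the threshold search of B\u{a}descu and O'Donnell.

\begin{theorem}[\cite{BO}]\label{thm:bo}
Let $0\preceq E_1,\dots,E_M\preceq I$, let $\theta_1,\dots,\theta_M\in[0,1]$, and let
$0<g,\delta<1/2$. There is an algorithm that uses
$O((\log^2M+\log\frac1\delta)\log\frac1\delta\,/g^2)$ copies of an unknown state $\zeta$
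and is correct with probability $1-\delta$. It either returns an index $j$ with
$\tr(E_j\zeta)>\theta_j-g$, or reports that $\tr(E_j\zeta)\le\theta_j$ for all $j$.
\end{theorem}

Thresholds outside $[0,1]$ can be allowed as well, since those comparisons need no
measurement.

\subsection{Learning from Quantum Examples}

For a distribution $\mathcal D$ on a finite domain, the quantum example of a Boolean
function $f$ is $\psi_f=\sum_x\sqrt{\mathcal D(x)}\,|x,f(x)\rangle$.

\begin{corollary}
Let $\mathcal D$ be known to the server. Every class of VC dimension $v\ge1$ can be learned
from quantum examples, with error $\alpha$ and success probability $2/3$, by a
non-interactive $\eps$-private protocol with $O(v^2\log^2(1/\alpha)/(\eps\alpha)^2)$ users.
\end{corollary}
\begin{proof}
The class has an $(\alpha/8)$-cover under $\mathcal D$ of size $M$, where
$\log M=O(v\log(1/\alpha))$~\cite{Haussler}. For $h$ in the cover let
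$O_h=\psi_h\psi_h^*$. If $h$ has error $e_h$, then $\psi_f^*O_h\psi_f=(1-e_h)^2$, and this
exceeds $1-\alpha/4$ for some $h$. Apply Theorem~\ref{thm:bo} to the operators $E_{O_h}$,
with thresholds $c_{O_h}+\frac\eta2(1-\alpha/4)$, $g=\eta\alpha/4$ and $\delta=1/3$. It
returns an $h$ with $(1-e_h)^2>1-3\alpha/4$, and so $e_h<\alpha$.
\end{proof}

\subsection{Estimating Many Observables}

\begin{corollary}
Let $M\ge2$. There is a non-interactive $\eps$-private protocol with
\[
O\left(\frac{(\log^2M+\log(1/\alpha))\log(1/\alpha)}{\eps^2\alpha^4}\right)
\]
users and the following guarantee. Let $O_1,\dots,O_M$ be Hermitian matrices with
$\|O_j\|_2\le1$, given to the server after the messages have been sent. With probability
$2/3$, the server estimates all the values $\tr(O_j\rho)$ within $\alpha$.
\end{corollary}
\begin{proof}
The server runs a Perceptron-type iteration on a Hermitian matrix $W$, starting from
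$W=0$. In each round it applies Theorem~\ref{thm:bo} to unused messages, with
$g=\eta\alpha/4$ and $\delta=\alpha^2/15$. The operators are $E_O$ for $O\in\{\pm O_j\}$,
and the thresholds are $c_O+\frac\eta2(\tr(OW)+\alpha)$. If no index is returned, then
$|\tr(O_j(\rho-W))|\le\alpha$ for all $j$, and the server outputs the values $\tr(O_jW)$.
Otherwise it obtains an $O$ with $\tr(O(\rho-W))>\alpha/2$ and adds $\frac\alpha2O$ to
$W$. This decreases $\|\rho-W\|_2^2$ by at least $\alpha^2/4$. Since $\|\rho\|_2\le1$, the
iteration ends within $4/\alpha^2+1$ rounds unless one of those rounds errs, which has
probability at most $1/3$.
\end{proof}

For constant $\alpha$ and $\log M=O(\log^2d)$, a measurement protocol needs
$\Omega(d/\eps^2)$ users for this task. This follows from Theorem~\ref{thm:sep}, by taking
the observables $\psi_f\psi_f^*$.

\subsection{Approximate Privacy}

A measurement is \emph{$(\eps,\delta)$-private} if
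$\Pr_\rho[A]\le e^\eps\Pr_\sigma[A]+\delta$ for all states $\rho,\sigma$ and all sets $A$ of
outcomes. The second algorithm of~\cite{FGV} rotates a sample at random and truncates the
few large coefficients. A quantum user cannot truncate, but with $\delta>0$ there is no
need to.

\begin{theorem}
For $0<\delta\le1/e$, the problem of Theorem~\ref{thm:sep} can be solved with
$O(m^2\log^2(1/\delta)/\eps^2)$ users, each of whom applies the same
$(\eps,\delta)$-private measurement.
\end{theorem}
\begin{proof}
Let $t=\ln(1/\delta)$ and $\theta=\eps/(\eps+t)$. The outcome is a unit vector $x\in\C^d$
with density $1-\theta+\theta d\,x^*\rho x$ with respect to the uniform measure $\mu_0$.
For a unit vector $\psi$ and $0\le y\le d$ we have
$\mu_0(d|x^*\psi|^2>y)=(1-y/d)^{d-1}$. Integrating and using convexity, we get
$\E_{\mu_0}(d\,x^*\rho x-t)_+\le e^{-t}$ for every state $\rho$. Hence
\[
\Pr\nolimits_\rho[A]\le(1-\theta+\theta t)\mu_0(A)+\delta
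=(1+\eps)(1-\theta)\mu_0(A)+\delta\le e^\eps\Pr\nolimits_\sigma[A]+\delta .
\]
Now let $\Delta=\rho-\sigma$ have eigenvalues $a_i$. We argue as in~\cite{AE,MWW} and
write $x$ as a normalized Gaussian vector. By~\eqref{eq:khin} with $K=9$, the $L_1$
distance between the two outcome distributions is
\[
\theta d\,\E|x^*\Delta x|=\theta\,\E\Big|\sum_ia_i(\xi_i-1)\Big|\ge\theta\|\Delta\|_2/3 .
\]
The proof of Theorem~\ref{thm:identify} now applies with $\eta=\theta/3$, with maximum
likelihood decoding in place of the measurement of Barnum and Knill.
\end{proof}

\section{Conclusions}

The equivalence between local privacy and statistical queries holds for quantum data when
the messages are classical and $\delta=0$~\cite{AK}. We have shown that relaxing either
condition makes it fail by an exponential factor. In both cases the reason is that
Euclidean distances can be preserved with no loss in the dimension. For classical data
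statistical queries can do this as well~\cite{FGV}, and for quantum data they cannot.
Several questions remain.
\begin{enumerate}
\item Is there a query model that is polynomially equivalent to private channels? One
candidate is an oracle that returns the output of a chosen channel on $\rho$ with small
Euclidean error.
\item Can an $\eps$-private, $\Omega(\eps)$-Euclidean channel be implemented by a circuit
of size polynomial in $\log d$?
\item Which concept classes can be learned privately from quantum examples when the
marginal distribution is unknown?
\item Do $O(\log M/(\eps\alpha)^2)$ users suffice to estimate $M$ observables of Euclidean
norm one?
\end{enumerate}

\end{document}
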